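# Order barriers for moving least-squares learning, and examples attaining them with dependent sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost parametric rates are known for moving least-squares (MLS) learning when the regression function lies in the hypothesis space. We determine how much of this survives without that assumption. The inputs lie in the unit ball of $\mathbb R^n$, and the window $\sigma\le1$ is deterministic, with $m\sigma^n$ above a constant. On a finite set of problems with analytic regression functions, MLS with a $d$-dimensional space cannot beat the worst-case rate $m^{-s/(2s+n)}$, where

- $s=2d$ for arbitrary spaces and admissible weights;
- $s=2d-1$ for a fixed Lipschitz space with the norming condition, if $d\ge2$ and the weight has decay exponent $q>n+2$;
- $s=2k+2$ for arbitrary spaces and the Gaussian weight, if $d=\binom{n+k}{n}+\binom{n+k-1}{n}$.

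Each barrier is attained by a fixed space and a fixed weight, for $C^s$ regression functions and densities and exponentially $\alpha$-mixing samples. These upper bounds hold in the interior, and on the whole ball when the density vanishes at a suitable rate at the boundary.

**MSC:** 68T05; 68Q32; 62G08; 41A40

**Keywords:** Moving least-squares; Regression function; Mixing sequence; Saturation; Lower bound

## 1 Introduction

The moving least-squares (MLS) method [1, 2] approximates scattered data by solving a small weighted least-squares problem at each point. Its appeal in learning theory [3–5] is that a space of low dimension can be used to learn a complicated function. We ask how fast a space of a given dimension can learn.

Let $X$ be the closed unit ball of $\mathbb R^n$. Let $\rho$ be a probability measure on $X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. Each term of the sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ has law $\rho$. Given a $d$-dimensional function space $\mathcal H$ and a window $0<\sigma\le1$, the algorithm is

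$$f_{\mathbf z}(x)=f_{\mathbf z,\sigma,x}(x),\qquad f_{\mathbf z,\sigma,x}=\arg\min_{f\in\mathcal H}\frac1m\sum_{i=1}^m w_x(x_i)\,(f(x_i)-y_i)^2,\tag{1.1}$$

where $w_x(u)=\Phi(x/\sigma,u/\sigma)$. Ties are broken by taking the shortest coefficient vector in a fixed basis. As in [5], an admissible weight is a Borel function $\Phi\ge0$ with

$$\int_{\mathbb R^n}\Phi(x,t)\,dt=1,\qquad \Phi(x,t)\ge c_q\ \text{ if }|x-t|\le1,\qquad \Phi(x,t)\le\frac{\tilde c_q}{(1+|x-t|)^q},\tag{1.2}$$

where $q>n+1$ and $c_q,\tilde c_q>0$. The Gaussian weight is $(2\pi)^{-n/2}e^{-|x-t|^2/2}$.

**Definition 1.1** Let $\alpha_i$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over all $j$, all events $A$ determined by the first $j$ observations, and all events $B$ determined by the observations from $j+i$ on. The sample is exponentially strongly mixing if, for some $\bar\alpha,\bar c,\beta>0$,

$$\alpha_i\le\bar\alpha\exp(-\bar c\,i^\beta),\qquad i\ge1.\tag{1.3}$$

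Under (1.3), Guo and Ye [5] give the rate $(m^{(\alpha)})^{\varepsilon-1/2}$, where $m^{(\alpha)}\asymp m^{\beta/(1+\beta)}$. They assume $f_\rho\in\mathcal H$ (their Remark 2.2).

For $f_\rho\notin\mathcal H$, the usual analysis rests on polynomial reproduction [2, 6–8]. A bias of order $\sigma^s$ leads to the rate $m^{-s/(2s+n)}$, which is minimax for $C^s$ functions [6]. With a symmetric weight, the univariate polynomials of degree less than $d$ have interior order $d$ or $d+1$. Einbeck [9] studies powers of another basis function. Hielscher and Pöschl [10] find a smallest space on the sphere that realizes all Taylor polynomials of a given degree, but such a count does not limit the order that MLS can gain by cancellation. The local radial regression of Cao et al. [11] reaches order $2d$ with the $d$ functions $|u-x|^{2j}$, $j<d$. That space moves with $x$, so the method is not of the form (1.1). In the other direction, the saturation of positive operators at order two is classical [12]. MLS operators are in general not positive, and we know of no earlier barrier that covers arbitrary spaces.

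Our goal is to prove such barriers and to attain them under (1.3). Section 2 states the results. Sections 3 and 4 estimate the approximation error and the sample error. Section 5 constructs the examples, and Sect. 6 completes the proofs.

## 2 Main results and error decomposition

**Definition 2.1** ([3, 5]) The space $\mathcal H$ satisfies the norming condition with exponent $\zeta>0$ if there are $c_{\mathcal H},\sigma_0>0$ and $N\ge d$ with the following property. For all $x\in X$ and $0<\sigma\le\sigma_0$, the set $X\cap B(x,\sigma)$ contains $2c_{\mathcal H}\sigma$-separated points $u_1,\dots,u_N$ such that

$$\Big(\sum_i f(u_i)^2\Big)^{1/2}\ge c_{\mathcal H}\,\sigma^\zeta\|f\|_{C(X)},\qquad f\in\mathcal H.$$

**Definition 2.2** Fix $a\ge0$ and put $\omega(x)=(1-|x|^2)^a$. The class $\mathcal P(s,a,M)$ consists of the measures $\rho$ such that $|y|\le M$ almost surely, $\|f_\rho\|_{C^s(X)}\le M$, and $\rho_X$ has density $\psi\omega$ with $\psi\ge1/M$ and $\|\psi\|_{C^s(X)}\le M$.

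These marginals have bounded densities and satisfy the condition $L_\tau$ of [5] with $\tau=n+a$. We write $X_0=B(0,1/2)$ and $\|f\|_{X_0}^2=\int_{X_0}f^2d\rho_X$. Thus $\|f\|_{X_0}\le\|f\|_{\rho_X}$, the norm of $L^2(\rho_X)$.

Let $\mathcal H_k$ be the space of polynomials of degree at most $k$ in the $n+1$ quantities $u_1,\dots,u_n,|u|^2$. Let $Y_l$ be the space of homogeneous harmonic polynomials of degree $l$. The harmonic decomposition [13, Chap. 5] gives

$$\mathcal H_k=\bigoplus_{r+l\le k}|u|^{2r}Y_l,\qquad N_k:=\dim\mathcal H_k=\sum_{l\le k}(k+1-l)\dim Y_l=\binom{n+k}{n}+\binom{n+k-1}{n}.\tag{2.1}$$

Put $n_k=\sum_{l\le k}\dim Y_l$. The space $\mathcal H_1$ is familiar from sphere fitting [14]. Throughout, $c$ and $C$ denote positive constants independent of $m,\sigma,\delta$ and $x$.

**Theorem 2.1** *Fix $n,d,a$ and the constants in (1.2). Consider one of the following cases.*

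*(i) $\mathcal H$ is any $d$-dimensional space of bounded Borel functions, $\Phi$ is admissible, and $s=2d$.*

*(ii) $\mathcal H$ is a fixed Lipschitz space of dimension $d\ge2$ with the norming condition, $\Phi$ is admissible with $q>n+2$, and $s=2d-1$.*

*(iii) $\mathcal H$ is as in (i), $\Phi$ is Gaussian, and $s=2k+2-2(N_k-d)/n_k$ for some integer $k\ge0$.*

*There are a finite set $\mathcal F$ of measures and constants $c,K,m_0>0$ such that, for independent samples, all $m\ge m_0$ and all $\sigma\le1$ with $m\sigma^n\ge K$,*

$$\max_{\rho\in\mathcal F}\ \Pr\Big\{\|f_{\mathbf z}-f_\rho\|_{X_0}\ge c\,m^{-s/(2s+n)}\Big\}\ge c.\tag{2.2}$$

*Each $\rho\in\mathcal F$ has the form in Definition 2.2, with $f_\rho$ and $\psi$ analytic on $X$. The set $\mathcal F$ and the constants do not depend on $\mathcal H$ or $\Phi$, except that the constants depend on $\mathcal H$ in case (ii). In case (iii) the restriction $m\sigma^n\ge K$ is unnecessary.*

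In cases (i) and (iii) the space may therefore change with $m$. Independent samples satisfy (1.3), so the next theorem shows that the barriers are sharp.

**Theorem 2.2** *In each of the following cases there are a fixed $d$-dimensional space $\mathcal H$ with the norming condition, a fixed admissible weight $\Phi$, and windows $\sigma(m)\asymp m^{-1/(2s+n)}$ for which (2.3) holds.*

*(i) $d\ge1$, $s=2d$, $\mathcal H\subset C(X)$, and $\Phi(x,t)=0$ for large $|x-t|$.*

*(ii) $d\ge2$, $s=2d-1$, $\mathcal H\subset C^1(X)$, $\zeta=3/2$, and $\Phi(x,t)=0$ for large $|x-t|$.*

*(iii) $d=N_k$, $s=2k+2$, $\mathcal H=\mathcal H_k$, and $\Phi$ is Gaussian.*

*Let $\rho\in\mathcal P(s,a,M)$ and assume (1.3). For $0<\delta<1$ and $m\ge C/\delta$, with confidence $1-\delta$,*

$$\|f_{\mathbf z}-f_\rho\|_{X_0}\le C\delta^{-1/2}m^{-s/(2s+n)}.\tag{2.3}$$

*If $2s-3<a<2s$, the same bound holds for $\|f_{\mathbf z}-f_\rho\|_{\rho_X}$.*

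**Remark 2.1** For the spaces and weights of [5] with $d\ge2$ and $q>n+2$, the best exponent on smooth problems is exactly $(2d-1)/(4d-2+n)$. Thus exponents arbitrarily close to $1/2$ are impossible even for analytic regression functions, once $f_\rho\in\mathcal H$ is dropped. On the other hand, (2.3) involves $m$ rather than $m^{(\alpha)}$, with no logarithmic loss.

**Remark 2.2** For the Gaussian weight, $N_k$ is exactly the least dimension that gives order $2k+2$. For $n=10$, order six requires $77$ basis functions, whereas the quartic polynomials have dimension $1001$.

**Remark 2.3** We do not decide between $2d-1$ and $2d$ for Lipschitz spaces when $n+1<q\le n+2$. We do not claim that Theorem 2.1(iii) is sharp when $d\ne N_k$, and we do not treat data-driven windows. The weights in Theorem 2.2(i) and (ii) are tailored to the space and need not be translation invariant, as (1.2) permits. They do not depend on $\rho$.

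Let $f_{\mathcal H,\sigma,x}$ minimize $\int w_x(f-f_\rho)^2d\rho_X$ over $\mathcal H$, and put $f_{\mathcal H}(x)=f_{\mathcal H,\sigma,x}(x)$. For the upper bounds we split the error into a sample error and an approximation error:

$$f_{\mathbf z}-f_\rho=(f_{\mathbf z}-f_{\mathcal H})+(f_{\mathcal H}-f_\rho).\tag{2.4}$$

For an arbitrary space, $f_{\mathbf z}$ need not be close to $f_{\mathcal H}$. For the lower bounds we therefore estimate the approximation error relative to an arbitrary discrete measure. We then transfer the estimate to $f_{\mathbf z}$ by random thinning.

## 3 Estimates for the approximation error

Let $\mu$ be a finitely supported measure on $X$. Put $\|f\|_x^2=\int w_xf^2d\mu$ and $X_1=B(0,1/4)$. For $0<\theta\le1/2$, call $x$ *$\theta$-regular* if

$$\int|u-x|^2w_x(u)f(u)^2\,d\mu(u)\ge\tfrac12\theta^2\sigma^2\|f\|_x^2,\qquad f\in\mathcal H.\tag{3.1}$$

**Lemma 3.1** *The points of $X_1$ that are not $\theta$-regular have volume at most $C\theta^n$, where $C$ depends only on $n,d,c_q,\tilde c_q$.*

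*Proof* Cover $X_1$ by $O(\sigma^{-n})$ cubes $I$ of diameter $\sigma/2$, and let $I^*$ be the closed $\sigma/2$-neighbourhood of $I$. Take an orthonormal basis $(e_j)$ of the image of $\mathcal H$ in $L^2(I^*,\mu)$. The measure $\nu_I=\sum_je_j^2\,\mu|_{I^*}$ has mass at most $d$. For $x\in I$, the Cauchy–Schwarz inequality and (1.2) give

$$\int_{B(x,\theta\sigma)}w_xf^2d\mu\le\frac{\tilde c_q}{c_q}\,\nu_I(B(x,\theta\sigma))\,\|f\|_x^2.$$

Hence (3.1) holds if $\nu_I(B(x,\theta\sigma))\le c_q/(2\tilde c_q)$. Since $\int_I\nu_I(B(x,\theta\sigma))\,dx\le Cd\,\theta^n\sigma^n$, Markov's inequality finishes the proof. □

We now define $\mathcal F$. Let $\theta$ be so small that the volume in Lemma 3.1 is at most $|X_1|/2$.

In cases (i) and (ii), put $\Lambda=\{0\}$ and $k=1$. In case (iii), let $h_1,\dots,h_{n_k}$ be a basis of the harmonic polynomials of degree at most $k$, with $h_j\in Y_{l_j}$. They are linearly independent on the sphere $|\lambda|=\theta/2$. Choose $\lambda_1,\dots,\lambda_{n_k}$ on this sphere with $\det(h_j(\lambda_i))\ne0$, and put $\Lambda=\{0,\lambda_1,\dots,\lambda_{n_k}\}$.

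The set $\{Q\in\mathcal H_1:1\le Q\le2\text{ on }X\}$ has interior points. So it has a finite subset $\mathcal Q\ni1$ such that a polynomial of degree at most $d$ on the vector space $\mathcal H_1$ is determined by its values on $\mathcal Q$. The members of $\mathcal F$ are given by

$$d\rho_X\propto e^{-\lambda\cdot u}Q(u)\,\omega(u)\,du,\qquad y=\frac{g(u)}{Q(u)}\pm1,\tag{3.2}$$

where $\lambda\in\Lambda$, $Q\in\mathcal Q$, $g$ is a monomial of degree at most $k$, and the sign is fair and independent of $u$.

For such a $\rho$, put $x_\lambda=x+\sigma^2\lambda$. Let $\Delta_\rho(x)$ be the error at $x_\lambda$ of the least-squares fit to $g/Q$ from $\mathcal H$ under the measure $w_{x_\lambda}e^{-\lambda\cdot u}Q\,\mu$. Set $\eta(x)=\max_{\rho\in\mathcal F}|\Delta_\rho(x)|$. Let $P$ be the orthogonal projection onto the image of $\mathcal H$ in $L^2(w_x\mu)$.

**Proposition 3.1** *Let $x\in X_1$ be $\theta$-regular. The following hold with constants independent of $\mu$ and $\mathcal H$.*

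*(a) $\eta(x)\ge c\sigma^{2d}$.*

*(b) In case (ii), suppose that $\|Pg\|_x\ge c_1\sigma\|1\|_x>0$ for an affine $g$ with $g(x)=0$ and $|\nabla g|=1$. Then $\eta(x)\ge c\sigma^{2d-1}$, where $c$ also depends on $c_1$.*

*(c) In case (iii), $\eta(x)\ge c\sigma^s$.*

*Proof* Write $\eta=\eta(x)$. The function $w_{x_\lambda}e^{-\lambda\cdot u}$ is a constant multiple of $w_x$. This is trivial for $\lambda=0$, and follows by completing the square for the Gaussian weight.

Let $v$ be the vector of basis functions used to break ties. The coefficient vectors of all our fits lie in the span of the $v(u)$ with $u\in\operatorname{supp}(w_x\mu)$. Replace $\mathcal H$ by the corresponding subspace. It has dimension $d'\le d$, and $\|\cdot\|_x$ is a norm on it. If $d'=0$, then $\eta\ge1$. Otherwise take an orthonormal basis $e=(e_j)$ and put

$$\Gamma(Q)=\int w_xQ\,ee^{\mathsf T}d\mu,\qquad \hat g=\int w_x\,g\,e\,d\mu,$$

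$$F_{\lambda,g}(Q)=Q(x_\lambda)\,e(x_\lambda)^{\mathsf T}\operatorname{adj}\Gamma(Q)\,\hat g-g(x_\lambda)\det\Gamma(Q).$$

This expression is linear in $g$ and is a polynomial of degree at most $d$ in $Q$. For the data in (3.2) it equals $Q(x_\lambda)\det\Gamma(Q)\,\Delta_\rho(x)$, which is at most $2^{d+1}\eta$ in absolute value. By the choice of $\mathcal Q$,

$$|F_{\lambda,g}(Q)|\le C\eta\tag{3.3}$$

for $Q$ in any bounded subset of $\mathcal H_1$ and $g$ in any bounded set of polynomials of degree at most $k$.

(a) Choose $e$ to diagonalize $\Gamma(|u-x|^2)$. By (3.1), its eigenvalues satisfy $c\sigma^2\le z_j\le4$. Take $\lambda=0$ and $Q=1+\varepsilon|u-x|^2$, $0\le\varepsilon\le1$, in (3.3). It follows that all coefficients of the polynomial

$$F_g(\varepsilon)=\sum_je_j(x)\,\hat g_j\prod_{i\ne j}(1+\varepsilon z_i)-g(x)\prod_i(1+\varepsilon z_i)\tag{3.4}$$

are $O(\eta)$. The leading coefficient of $F_1$ is $-\prod_iz_i$. Hence $\eta\ge c\sigma^{2d'}\ge c\sigma^{2d}$.

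(b) By the last inequality we may assume $d'=d$. At $\varepsilon_j=-1/z_j$, only the $j$th term of the sum in (3.4) survives. Therefore

$$\hat g_j\,F_1(\varepsilon_j)=\hat 1_j\,F_g(\varepsilon_j).$$

Since $g(x)=0$, the degree of $F_g$ is less than $d$. Thus

$$|F_g(\varepsilon_j)|\le C\eta\,z_j^{1-d},\qquad |F_1(\varepsilon_j)|\ge z_j^{1-d}\Big(\prod_{i\ne j}z_i-C\eta\Big).$$

So either $\eta\ge c\sigma^{2d-2}$, or $|\hat g_j|\le C\eta\sigma^{2-2d}|\hat 1_j|$ for every $j$. In the second case $\|Pg\|_x\le C\eta\sigma^{2-2d}\|1\|_x$, which gives the claim.

(c) Put $R(u)=|u-x|^2-\sigma^4\theta^2/4$ and $J=\Gamma(R)$. Then $R$ vanishes at every $x_{\lambda_i}$, and $c\sigma^2I\preceq J\preceq4I$ by (3.1). Let $g_j(u)=h_j(u-x)$. Let $A_1$ have columns $\hat g_j$, let $A_2$ have rows $e(x_{\lambda_i})^{\mathsf T}$, and put

$$A_3=\big(g_j(x_{\lambda_i})\big)_{i,j}=\big(\sigma^{2l_j}h_j(\lambda_i)\big)_{i,j}.$$

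By (3.3) with $Q=1+\varepsilon R$, all entries of $A_3-A_2(I+\varepsilon J)^{-1}A_1$ are $O(\eta)$ for $0\le\varepsilon\le1$. On this interval, therefore,

$$\det\begin{pmatrix}I+\varepsilon J&A_1\\A_2&A_3\end{pmatrix}=\det(I+\varepsilon J)\,\det\big(A_3-A_2(I+\varepsilon J)^{-1}A_1\big)=O(\eta^{n_k}).$$

The left side is a polynomial in $\varepsilon$ of degree $d'$ with leading coefficient $\det J\,\det A_3$. Hence $\sigma^{2d+2\sum_jl_j}\le C\eta^{n_k}$. By (2.1), the exponent on the left equals $sn_k$. □

We turn to upper bounds. Let $\mathcal H$ be a space of functions on $\mathbb R^n$ that contains the constants and is invariant under dilation by some $b>1$. For $\xi\in\mathbb R^n$, put

$$V_\xi=\{f(\xi+\cdot):f\in\mathcal H\},\qquad\varphi_\xi(t)=\Phi(\xi,\xi+t).$$

Let $P_\xi$ be the orthogonal projection onto $V_\xi$ in $L^2(\varphi_\xi)$, and put $M_gf=P_\xi(gf)$. A *word* is a function $M_{g_1}\cdots M_{g_r}1$, where $r\ge1$ and the $g_i$ are nonconstant monomials. Its degree is $\sum_i\deg g_i$.

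**Definition 3.1** The pair $(\mathcal H,\Phi)$ *has order $s$* if $\Phi$ is admissible and the spaces $V_\xi$ have bases $v_\xi$ with the following properties, uniformly in $\xi$.

**(A)** We have $\varphi_\xi(t)(1+|v_\xi(t)|)^2\le Ce^{-|t|}$. The $v_\xi$ are equicontinuous on the unit ball. For each unit vector $\mathbf c$ and each ball $B$ of radius $1/8$ inside the unit ball, $\sup_B|\mathbf c\cdot v_\xi|\ge c$.

**(W)** Every word of degree less than $s$ vanishes at $t=0$.

For such a pair we use windows $\sigma=b^{-j}$. With $\xi=x/\sigma$, the rescaled space $\{f(x+\sigma\,\cdot):f\in\mathcal H\}$ is then $V_\xi$.

Put $r_x=\max\{\sigma,1-|x|\}$. Let $B_x$ be the ball of radius $1/4$ centred at $-x/(2|x|)$, with any direction if $x=0$. Then

$$1-|x+\sigma t|\ge r_x/4,\qquad t\in B_x.\tag{3.5}$$

By (A), there is a fixed $\varepsilon_1>0$ such that, for every unit vector $\mathbf c$,

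$$|\mathbf c\cdot v_\xi|\ge c\quad\text{on some ball of radius }\varepsilon_1\text{ inside }B_x.\tag{3.6}$$

**Proposition 3.2** *Let $(\mathcal H,\Phi)$ have order $s$, and let $\rho\in\mathcal P(s,a,M)$. Then $f_{\mathcal H,\sigma,x}(x+\sigma\,\cdot)$ has bounded coefficients in the basis $v_\xi$, and*

$$|f_{\mathcal H}(x)-f_\rho(x)|\le C\sigma^sr_x^{1-s},\qquad x\in X.$$

*Proof* Put $\kappa=\sigma/r_x\le1$ and

$$\Psi(z)=r_x^{-a}(\psi\omega)(x+r_xz),\qquad G(z)=\Psi(z)\,\frac{f_\rho(x+r_xz)-f_\rho(x)}{r_x},$$

both extended by zero. Then $\Psi(z)\le C(1+|z|)^a$ and $|G(z)|\le C|z|(1+|z|)^a$. Define $Af=P_\xi(\Psi(\kappa\,\cdot)f)$ on $V_\xi$. By (1.2), (A), (3.5) and (3.6), the $L^2(\varphi_\xi)$ norm on $V_\xi$ is uniformly equivalent to the coefficient norm, and $\|A^{-1}\|\le C$. The normal equations give

$$f_{\mathcal H,\sigma,x}(x+\sigma\,\cdot)=f_\rho(x)+r_x\,A^{-1}P_\xi\big(G(\kappa\,\cdot)\big).$$

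This proves the first claim. It also proves the second when $\kappa$ is bounded below.

Suppose that $\kappa$ is small, so that $r_x=1-|x|$. Then $\Psi$ and $G$ have bounded $C^s$ norms on $|z|\le1/2$, with $\Psi(0)\ge c$ and $G(0)=0$. On all of $\mathbb R^n$ they differ from their Taylor polynomials of degree $s-1$ by $O(|z|^s(1+|z|)^a)$. By (A),

$$A=\Psi(0)I+\sum_gc_g\kappa^{\deg g}M_g+O(\kappa^s),\qquad P_\xi\big(G(\kappa\,\cdot)\big)=\sum_gc'_g\kappa^{\deg g}M_g1+O(\kappa^s).$$

The sums run over the monomials of degree $1,\dots,s-1$, and their coefficients are bounded. Expand $A^{-1}$ in a Neumann series. Every resulting term of order less than $s$ in $\kappa$ is a multiple of a word of that degree, so it vanishes at $0$ by (W). The error is therefore $O(r_x\kappa^s)$. □

## 4 Estimates for the sample error

We use the following known form of hypercontractivity. See [15, Chaps. 9 and 10] for independent variables. For uniform subsets it follows from the logarithmic Sobolev inequality of Lee and Yau [16]; see [17, Sect. 3].

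**Lemma 4.1** *Let $\chi\in\{0,1\}^N$ either have independent coordinates with means in $[1/32,1/2]$, or be uniform among the vectors with $m$ ones, where $m/N\in[1/32,1/2]$. Then every polynomial $U$ of degree at most $d$ satisfies $\|U(\chi)\|_4\le C_d\|U(\chi)\|_2$.*

By the Paley–Zygmund inequality, it follows that

$$\Pr\big\{|U(\chi)|\ge\tfrac12\|U(\chi)\|_2\big\}\ge c_d.\tag{4.1}$$

From now on, $\mu$ is the counting measure of $32m$ independent points $u_i$ with density proportional to $\omega$. The next proof uses the determinant identity that underlies volume sampling [18].

**Proposition 4.1** *For large $m$ and all $\rho\in\mathcal F$, $x\in X_1$ and $t>0$, an independent sample from $\rho$ satisfies*

$$\Pr\{|f_{\mathbf z}(x_\lambda)-f_\rho(x_\lambda)|\ge ct\}\ge c\Pr\{|\Delta_\rho(x)|\ge t\}.$$

*Proof* Keep each $u_i$ independently with probability $\pi_i=e^{-\lambda\cdot u_i}Q(u_i)/6\in[1/8,1/2]$. Let $\chi$ be the indicator vector of the kept points, and let $m'$ be their number. If $m'\ge2m$, select $m$ of them uniformly, with indicator vector $\chi'$. Conditionally on $m'\ge2m$, the selected points form an independent sample from $\rho_X$.

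Now condition on all the $u_i$, and take $e$ and $d'$ from the proof of Proposition 3.1. If $d'=0$, all the fits vanish and the comparison below is trivial. For $p\in\mathbb R^{32m}$, put

$$\Gamma_p=\sum_ip_iw_{x_\lambda}(u_i)e(u_i)e(u_i)^{\mathsf T},\qquad U(p)=-\det\begin{pmatrix}\Gamma_p&\sum_ip_iw_{x_\lambda}(u_i)f_\rho(u_i)e(u_i)\\ e(x_\lambda)^{\mathsf T}&f_\rho(x_\lambda)\end{pmatrix}.$$

Each $p_i$ enters through a matrix of rank at most one. So $U$ is affine in each variable, and it is homogeneous of degree $d'$. If $p\ge0$ and $U(p)\ne0$, then $\Gamma_p$ is invertible. Whenever $p\ge0$ and $\Gamma_p$ is invertible, $U(p)/\det\Gamma_p$ is the error at $x_\lambda$ of the noise-free fit with multiplicities $p$. In particular, $\Delta_\rho(x)=U(\pi)/\det\Gamma_\pi$.

We have $\mathbb EU(\chi)=U(\pi)$, and Chernoff's bound gives $\Pr\{m'<2m\}\le e^{-m/2}$. When $m'\ge2m$,

$$\mathbb E[U(\chi')\mid\chi]=\binom m{d'}\binom{m'}{d'}^{-1}U(\chi).$$

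Two applications of (4.1) show that, with probability at least $c$, both $m'\ge2m$ and $|U(\chi')|\ge c|U(\pi)|$. Moreover $\Gamma_{\chi'}\preceq8\Gamma_\pi$. On this event the noise-free error is therefore at least $c|\Delta_\rho(x)|$. The noise adds a conditionally symmetric term, which costs at most a factor $1/2$ in probability. □

**Proposition 4.2** *Let $\rho\in\mathcal F$ correspond to $\lambda=0$ and $Q=g=1$. Let $K$ be a large constant, let $m\ge K$, and put $h=\max\{\sigma,(K/m)^{1/n}\}$. If $h=\sigma$ or $\Phi$ is Gaussian, then for independent samples*

$$\int_{X_0}\Pr\big\{|f_{\mathbf z}(x)-1|\ge c(mh^n)^{-1/2}\big\}\,dx\ge c.$$

*Proof* Divide the cube inscribed in $X_0$ into congruent cubes with diameter in $[h/2,h]$. Fix one of them, $I$, and draw $x$ from $\rho_X$ conditioned on $I$. For large $K$, with probability at least $0.9$ the number $m_I$ of sample points in $I$ is at least $cmh^n\ge20d$.

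Given which sample points lie in $I$, these points and $x$ are exchangeable. Evaluate the basis $v$ at these $m_I+1$ points, and consider the orthogonal projection onto the column space of the resulting matrix. Its trace is at most $d$. So its diagonal entry $\ell$ at $x$ is at most $10d/m_I\le1/2$ with probability at least $0.9$. The row at $x$ then gives

$$v(x)=\sum_{x_i\in I}a_iv(x_i),\qquad\sum_ia_i^2=\frac{\ell}{1-\ell}\le\frac C{mh^n}.$$

Write $f_{\mathbf z}(x)=\sum_iW_iy_i$, omitting the points of weight zero. The $W_i$ minimize $\sum_iW_i^2/w_x(x_i)$ subject to $\sum_iW_iv(x_i)=v(x)$; this is the Backus–Gilbert form of MLS [2]. With $w_*=\inf_{|u-x|\le h}w_x(u)$, we obtain

$$\sum_i\frac{W_i^2}{w_x(x_i)}\le\frac{C}{w_*\,mh^n}.\tag{4.2}$$

For $|t|\ge1$ we have $w_x(x+ht)/w_*\le C(1+|t|)^{-q}$. This follows from (1.2) if $h=\sigma$. For the Gaussian weight the ratio is at most $e^{-(|t|^2-1)/2}$, because $h\ge\sigma$.

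Take a large constant $R$. By (4.2) and the inequalities of Cauchy–Schwarz and Markov, we may assume, at a further cost of $0.2$ in probability, that $\sum_{|x_i-x|>Rh}|W_i|\le1/4$ and that $B(x,Rh)$ contains at most $Cmh^n$ sample points. Then either $|\sum_iW_i-1|\ge1/2$ or $\sum_iW_i^2\ge c/(mh^n)$.

In both cases the second moment of $f_{\mathbf z}(x)-1$ over the noise is at least $c/(mh^n)$. Apply (4.1) to the signs and sum over the cubes $I$. □

Next we bound the sample error from above for dependent samples.

**Lemma 4.2** *Assume (1.3). Consider at most $Cm$ sets $I\subset X$, each with $m\rho_X(I)\ge cm^{2\varepsilon}$, where $0<\varepsilon<1/2$ is fixed. With probability at least $1-C'/m$, each of them contains at least $m\rho_X(I)/2$ sample points.*

*Proof* Fix $I$ and an integer $r$. Split the indices into residue classes modulo $L=\lceil m^\varepsilon\rceil$, and expand the $2r$th moment of the centred count in one class. The covariance of two variables bounded by $1$ is at most four times the mixing coefficient between them. So each term differs by at most $8r\alpha_L$ from its value under independence. The moment is therefore at most

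$$C(m\rho_X(I)/L)^r+8rm^{2r}\alpha_L\le C(m\rho_X(I)/L)^r.$$

By Minkowski's inequality, the whole centred count has $L^{2r}$ norm at most $Cm^{-\varepsilon/2}\,m\rho_X(I)$. Take $r\ge2/\varepsilon$, and use Markov's inequality and a union bound. □

We also need the covariance inequality of Dehling and Philipp [19, Lemma 2.2]. If $\Xi,\Xi'$ are centred variables in a separable Hilbert space, $\alpha$ is the mixing coefficient between them, and $p>2$, then

$$|\mathbb E\langle\Xi,\Xi'\rangle|\le15\,\alpha^{1-2/p}\,(\mathbb E\|\Xi\|^p)^{1/p}(\mathbb E\|\Xi'\|^p)^{1/p}.\tag{4.3}$$

**Proposition 4.3** *Assume (1.3) and the hypotheses of Proposition 3.2, with $\sigma=b^{-j}\asymp m^{-1/(2s+n)}$. Let $\Omega=X_0$, or let $\Omega=X$ and $a<2s$. For $m\ge C/\delta$, with confidence $1-\delta$,*

$$\int_\Omega(f_{\mathbf z}-f_{\mathcal H})^2d\rho_X\le\frac{C}{\delta\,m\sigma^n}.$$

*Proof* Put $\xi=x/\sigma$, $t_i=(x_i-x)/\sigma$ and

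$$\hat\Gamma_x=\frac1{m\sigma^nr_x^a}\sum_i\varphi_\xi(t_i)v_\xi(t_i)v_\xi(t_i)^{\mathsf T},\qquad \Xi_i(x)=\frac{\varphi_\xi(t_i)\,v_\xi(t_i)}{\sigma^nr_x^a}\big(y_i-f_{\mathcal H,\sigma,x}(x_i)\big).$$

Take a grid of cubes of diameter $\varepsilon_1\sigma$. The image under $t\mapsto x+\sigma t$ of each ball in (3.6) contains a grid cube. By (3.5), that cube has mass at least $c\sigma^nr_x^a$. For some $\varepsilon>0$ we have $m\sigma^nr_x^a\ge cm^{2\varepsilon}$ on $\Omega$. By Lemma 4.2, with probability at least $1-C/m$ we have $\hat\Gamma_x\succeq cI$ for all $x\in\Omega$. On this event,

$$|f_{\mathbf z}(x)-f_{\mathcal H}(x)|=\Big|v_\xi(0)^{\mathsf T}\hat\Gamma_x^{-1}\frac1m\sum_i\Xi_i(x)\Big|\le C\Big|\frac1m\sum_i\Xi_i(x)\Big|.$$

Regard $\Xi_i$ as an element of $L^2(\rho_X;\mathbb R^d)$. It is centred, by the normal equations. By (A) and Proposition 3.2, $|\Xi_i(x)|\le C\sigma^{-n}r_x^{-a}e^{-|t_i|}$. Since $r_{x_i}\le r_x(1+|t_i|)$, integration in $x$ gives $\|\Xi_i\|^2\le C\sigma^{-n}r_{x_i}^{-a}$.

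For $p=2+1/(a+1)$ we have $\mathbb E\,r_{x_i}^{-ap/2}\le C$. Now (4.3) and (1.3) yield $\mathbb E\|\frac1m\sum_i\Xi_i\|^2\le C/(m\sigma^n)$, and Markov's inequality completes the proof. □

## 5 Construction of the examples

**Proposition 5.1** *The space $\mathcal H_k$ with the Gaussian weight has order $2k+2$.*

*Proof* The space is invariant under translations and dilations, so (A) holds with a fixed basis.

Let $S_l$ be the span of the spaces $|t|^{2r}Y_l$, $r\ge0$. The $S_l$ are mutually orthogonal, and by (2.1) the projection $P_\xi$ preserves each of them. Multiplication by a coordinate maps $S_l$ into $S_{l-1}+S_{l+1}$. For $l\ge1$, the elements of $S_l$ vanish at $0$.

A monomial $g$ of degree $j$ is a sum of terms in $|t|^{2r}Y_l$ with $2r+l=j$. The terms outside $\mathcal H_k$ have $r+l\ge k+1$, that is, $l\ge2k+2-j$. Hence $P_\xi g-g\in\bigoplus_{l\ge2k+2-j}S_l$. After further operators $M_{g_i}$ of total degree at most $2k+1-j$, this difference still vanishes at $0$.

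In a word of degree at most $2k+1$, we may therefore remove the projections one at a time, from the right, without changing the value at $0$. What remains is a nonconstant monomial, which proves (W). □

For cases (i) and (ii), we first build a probabilistic model with property (W), and then realize its moments with a fixed rough function. In the model, a variable $\Theta$ plays the part of the squared distance in local radial regression [11].

Put $p=d-1$ in case (i) and $p=d-2$ in case (ii). For $(t,\mathbf w)\in\mathbb R^n\times\mathbb R^p$, let

$$V^0=\operatorname{span}\{w_1,\dots,w_p\}\ \text{ in case (i)},\qquad V^0=\operatorname{span}\{t_1,w_1,\dots,w_p\}\ \text{ in case (ii)}.$$

Given a law of $(t,\mathbf w)$, define words as before, using the projection $P$ onto $V=\mathbb R1+V^0$ and monomials in $t$. Let $\mathcal G$ be the space of polynomials of degree at most $2d+1$ in $t$ and at most $2$ in $\mathbf w$. When $p=0$, all statements about $\mathbf w$ are void.

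**Lemma 5.1** *In cases (i) and (ii) there are $R>1$ and a law with compact support in*

$$O=\{(t,\mathbf w):|t|<R,\ |\mathbf w|<R,\ 1/2<w_1<3/2\}$$

*with two properties. Every word of degree less than $s$ lies in $V^0$. Every nonzero $G\in\mathcal G$ that is nonnegative on $O$ has positive mean.*

*Proof* Let $\tau_j$ be the moments of the uniform law on $[-2,2]$, so that $\tau_j=0$ for odd $j$. Let $\Theta$ be uniform on $[1,1+\varepsilon_0]$, with $\varepsilon_0$ small. We construct a variable $T$ such that

$$\mathbb E[T^j\mid\Theta]=\tau_j\Theta^{j/2}\quad(0\le j\le2d),\qquad\mathbb E\Big[\frac1{1-T}\Bigm|\Theta\Big]=1.\tag{5.1}$$

Start from the density $1/4$ on $[-2,2]$ and delete the interval $(1-\varepsilon_0,\,1+e^4\varepsilon_0/3)$. The integral of $1/(1-T)$ is then exactly $1$, and the other conditions hold up to $O(\varepsilon_0)$. The functions $1,T,\dots,T^{2d},1/(1-T)$ are linearly independent on $[-1,0]$. Adding to the density on $[-1,0]$ a combination of them of size $O(\varepsilon_0)$ therefore gives (5.1) and keeps it positive there.

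Let $t=T\cdot(1,Z)$, where $Z$ is independent and uniform on $[-1,1]^{n-1}$. The vector $\mathbf w$ will depend only on $(T,\Theta)$. So for a monomial $g$ of degree $j$, the operator $M_g$ on $V$ is a constant multiple of $f\mapsto P(T^jf)$.

*Case (i).* Put $\mathbf w=(\Theta,\dots,\Theta^{d-1})$. By (5.1), a word of degree $N<2d$ is zero or, for even $N$, a multiple of $\Theta^{N/2}\in V^0$.

*Case (ii).* Reweight the law by a constant multiple of the bounded function $(1-T)^{-2}$. We keep the symbol $\mathbb E$ for the original law. Put

$$\mathbf w=\big(T+(1-T)\Theta,\ (1-T)\Theta^2,\ \dots,\ (1-T)\Theta^{d-2}\big).$$

Then $V$ is spanned by $T$ and the functions $(1-T)\Theta^i$, $0\le i\le d-2$. Under the new law, the projection onto all functions of the form $(1-T)h(\Theta)$ is

$$\Pi f=(1-T)\,\mathbb E\Big[\frac f{1-T}\Bigm|\Theta\Big].$$

By (5.1), $\Pi T=0$. Hence $Pf\in\Pi f+\mathbb RT$ whenever $\Pi f\in V$. Put $E_r=\operatorname{span}\{T,\ (1-T)\Theta^i:1\le i\le r\}$. The identity

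$$\frac{T^j}{1-T}=\frac T{1-T}-(T+\dots+T^{j-1})$$

and (5.1) give, for $1\le j\le2d$,

$$\Pi T^j\in E_{\lfloor(j-1)/2\rfloor},\qquad\Pi\big(T^j(1-T)\Theta^i\big)=\tau_j(1-T)\Theta^{i+j/2}.$$

By induction on the number of factors, a word of degree $N\le2d-2$ lies in $E_{\lfloor(N-1)/2\rfloor}\subset E_{d-2}=V^0$.

In both cases $|w_1-1|\le3\varepsilon_0$, so the support lies in $O$ for large $R$. Suppose that $G\in\mathcal G$ is nonnegative on $O$ and has mean zero. Then $G$ and $\nabla_{\mathbf w}G$ vanish on the support. For $t$ in a nonempty open set, the fibre of the support is an arc that affinely spans $\mathbb R^p$. Since $\nabla_{\mathbf w}G(t,\cdot)$ is affine, $G(t,\cdot)=0$ for these $t$. Hence $G=0$. □

**Proposition 5.2** *Put $\zeta=1/2$ in case (i) and $\zeta=3/2$ in case (ii). There is a pair $(\mathcal H,\Phi)$ of order $s$, with $\dim\mathcal H=d$, such that $\Phi(\xi,\xi+t)=0$ for $|t|>R$ and $|v_\xi(t)|\le C(1+|t|)^\zeta$. The space $\mathcal H$ consists of continuous functions in case (i) and of $C^1$ functions in case (ii).*

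*Proof* *Step 1: a stable cubature formula.* This step is the usual convexity argument for positive cubature [20]. Let $\mathcal L\in\mathcal G^*$ be the mean under the law of Lemma 5.1. By the second property in that lemma and the separation theorem, $\mathcal L$ is interior to the convex cone generated by the evaluations at points of $O$. Hence

$$\mathcal L(G)=\sum_ia_iG(o_i),$$

where the sum is finite, $a_i>0$, $o_i\in O$, and the evaluations at the $o_i$ span $\mathcal G^*$. Such a representation, with coefficients in $[a_i/2,2a_i]$, persists under small perturbations of $\mathcal L$ and of the evaluation functionals.

*Step 2: the space.* Let $\varepsilon>0$ be small. Choose a smooth $\varepsilon$-periodic map $\gamma$ from $\mathbb R$ into the unit ball of $\mathbb R^p$ that vanishes near $0$ and has $\varepsilon$-dense range. For a large $b$, chosen after $\gamma$, define a function of Weierstrass–Mandelbrot type [21]:

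$$\phi(u)=\sum_{i\in\mathbb Z}b^{-i\zeta}\gamma(b^iu_1).$$

The part with $i<0$ is locally finite. So $\phi$ is continuous, and it is $C^1$ if $\zeta=3/2$. Also $\phi(bu)=b^\zeta\phi(u)$. Let $\mathcal H$ be spanned by $1$ and the components of $\phi$, together with $u_1$ in case (ii). This space is invariant under dilation by $b$.

In the series for $\phi(\xi+t)$, subtract from each term of negative index its Taylor polynomial in $t$ of degree $\zeta-1/2$. Call the result $\phi_\xi(t)$. Its components lie in $V_\xi$. The term of index $-i<0$ is now bounded by

$$C_\gamma\,b^{i\zeta}\min\big\{(b^{-i}|t|)^{\zeta+1/2},\ (b^{-i}|t|)^{\zeta-1/2}\big\}.$$

Summing these bounds shows that $|\phi_\xi(t)|\le C(1+|t|)^\zeta$. It also shows that the series converges uniformly in $\xi$ on $|t|\le R$, so the $\phi_\xi$ are equicontinuous there. Finally, for large $b$,

$$|\phi_\xi(t)-\gamma(\xi_1+t_1)|\le C_{\gamma,R}\,b^{-1/2}\le\varepsilon,\qquad|t|\le R.\tag{5.2}$$

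Let $v_\xi$ consist of $1$ and $\phi_\xi$, together with $t_1$ in case (ii). Let $B\subset\{|t|\le R\}$ be a ball of radius at least $1/8$. By (5.2), the graph of $\phi_\xi$ over $B$ comes within $4\varepsilon$ of every point of $B\times\{|\mathbf w|\le1\}$. For small $\varepsilon$, this gives the lower bound in (A). In particular, $\dim\mathcal H=d$.

*Step 3: the weight.* Put $\mathbf c=\phi_\xi(0)$, so that $|\mathbf c|\le1.1$. Put $\mathbf c'=-\mathbf c/(10|\mathbf c|)$, or take a fixed vector of length $1/10$ if $\mathbf c=0$. Let $A_\xi$ be a $p\times p$ matrix with orthogonal columns, the first equal to $\mathbf c'-\mathbf c$ and the others of length $1/(10R)$. The norms of $A_\xi$ and $A_\xi^{-1}$ are bounded in terms of $R$. For $(t,\mathbf w)\in O$,

$$|\mathbf c+A_\xi\mathbf w|\le|1-w_1|\,|\mathbf c|+w_1|\mathbf c'|+0.1<1.$$

Put $\mathbf w_\xi=A_\xi^{-1}(\phi_\xi-\mathbf c)$. Then $\mathbf w_\xi(0)=0$. On $|t|\le R$ the function $\mathbf w_\xi$ is bounded in terms of $R$, and its graph comes within $C_R\varepsilon$ of each $o_i$. By equicontinuity, there are balls $B_i\subset\{|t|\le R\}$, of a radius independent of $\xi$, on which $(t,\mathbf w_\xi(t))$ stays within $2C_R\varepsilon$ of $o_i$.

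Apply Step 1 with the averages of $G(t,\mathbf w_\xi(t))$ over $B_i$ in place of $G(o_i)$, and with $\mathcal L(G)-c_2\int_{|t|\le R}G(t,\mathbf w_\xi(t))\,dt$ in place of $\mathcal L(G)$. For small $\varepsilon$ and $c_2>0$, we obtain $a_i'\in[a_i/2,2a_i]$ such that

$$\varphi_\xi=c_2\mathbf 1_{\{|t|\le R\}}+\sum_i\frac{a_i'}{|B_i|}\mathbf 1_{B_i}$$

satisfies

$$\int\varphi_\xi(t)\,G(t,\mathbf w_\xi(t))\,dt=\mathcal L(G),\qquad G\in\mathcal G.\tag{5.3}$$

All these choices can be made Borel in $\xi$. Define $\Phi(\xi,\xi+t)=\varphi_\xi(t)$. Taking $G=1$ shows that (1.2) holds, for every $q$, and (A) follows.

By (5.3), the operators $M_g$ with $\deg g<s$ have the same matrices as in the model, once $\mathbf w$ is replaced by $\mathbf w_\xi$. So every word of degree less than $s$ is a linear combination of $t_1$ and the components of $\mathbf w_\xi$. These vanish at $0$, which proves (W). □

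## 6 Proofs of the main results

*Proof of Theorem 2.1* Put $\sigma_*=m^{-1/(2s+n)}$, and first let $\sigma\ge\sigma_*$. We claim that

$$\int_{X_1}\Pr\{\eta(x)\ge c\sigma^s\}\,dx\ge c.\tag{6.1}$$

In cases (i) and (iii), this follows from Lemma 3.1 and Proposition 3.1(a), (c). In case (ii), part (a) gives (6.1) when $\sigma$ is bounded below, so we may assume that $\sigma$ is small.

Take linearly independent $f_1,f_2\in\mathcal H$. By the norming condition, they are independent on every ball. Hence $|f_1|$ is bounded below on some ball in $X_1$, and $f_2/f_1$ is a nonconstant Lipschitz function there. By Rademacher's theorem, it is differentiable with gradient bounded away from zero on a set $E$ of positive measure. For $x\in E$, a multiple $f_x$ of $f_2-(f_2/f_1)(x)f_1$ satisfies

$$f_x(x)=0,\qquad|\nabla f_x(x)|=1,\qquad|f_x(u)|\le C|u-x|.$$

Put $g_x(u)=\nabla f_x(x)\cdot(u-x)$. Since $q>n+2$, dominated convergence gives

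$$\int_E\mathbb E\|f_x-g_x\|_x^2\,dx=o(m\sigma^{n+2})\qquad(\sigma\to0).$$

Also $\mathbb E\|1\|_x^2\le Cm\sigma^n$. Counting the points $u_i\in B(x,\sigma)$ with $g_x(u_i)\ge\sigma/2$ shows that $\|g_x\|_x^2\ge cm\sigma^{n+2}$ with probability tending to one, because $m\sigma^n\ge m\sigma_*^n\to\infty$. So for $x$ uniform on $E$, with probability at least $3/4$,

$$\|Pg_x\|_x\ge\|g_x\|_x-\|g_x-f_x\|_x\ge c_1\sigma\|1\|_x>0.$$

In case (ii) the set $\mathcal F$ does not involve $\theta$. We may therefore decrease $\theta$ until the volume in Lemma 3.1 is at most $|E|/4$. Proposition 3.1(b) now gives (6.1).

The set $\mathcal F$ is finite, and $x\mapsto x_\lambda$ translates $X_1$ into $X_0$. By (6.1) and Proposition 4.1, some $\rho\in\mathcal F$ satisfies

$$\int_{X_0}\Pr\{|f_{\mathbf z}(x)-f_\rho(x)|\ge c\sigma_*^s\}\,dx\ge c.\tag{6.2}$$

If $\sigma<\sigma_*$, then (6.2) follows from Proposition 4.2. Indeed, $h\le\sigma_*$ for large $m$, and $(m\sigma_*^n)^{-1/2}=\sigma_*^s$.

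By (6.2), with probability at least $c$ the error is at least $c\sigma_*^s$ on a subset of $X_0$ of volume at least $c$. The density of $\rho_X$ is bounded below on $X_0$, and (2.2) follows. □

*Proof of Theorem 2.2* Take the pair of order $s$ from Proposition 5.2 in cases (i) and (ii), and from Proposition 5.1, with $b=2$, in case (iii).

We first check the norming condition. In all cases $|v_\xi(t)|\le C(1+|t|)^\zeta$, with $\zeta=\max\{2k,1\}$ in case (iii). Let $\sigma=b^{-j}$ and $f(x+\sigma t)=\mathbf c\cdot v_\xi(t)$. Then $\|f\|_{C(X)}\le C\sigma^{-\zeta}|\mathbf c|$. By (3.6), $|f(x+\sigma t)|\ge c|\mathbf c|$ at some point $t$ of a fixed separated $\varepsilon_1$-net of $B_x$. This verifies Definition 2.1 for these windows. For other windows, use the next smaller power of $b$.

Now choose $\sigma=b^{-j}$ with $\sigma\le m^{-1/(2s+n)}<b\sigma$. Since $r_x\ge1/2$ on $X_0$, Proposition 3.2 gives $\|f_{\mathcal H}-f_\rho\|_{X_0}\le C\sigma^s$. If $a>2s-3$, then $\int_Xr_x^{2-2s}\omega(x)\,dx\le C$, so also $\|f_{\mathcal H}-f_\rho\|_{\rho_X}\le C\sigma^s$. Combining these bounds with Proposition 4.3 in (2.4) proves both assertions. □
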